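# Credible set loss estimation for doubly intractable posteriors

Claude

*Autonomous unpublished manuscript*

### Abstract

The quality of a joint credible set can be measured by the posterior mass of its symmetric difference with the true Highest Posterior Density (HPD) set. The standard estimator of this loss needs density ratios, which are unavailable for doubly intractable posteriors. We determine how many simulations from the observation model are needed in their place, given independent posterior samples.

Take any exponential family with a large number $d$ of parameters and any log-concave prior, and suppose the log posterior density has variance of order $d$. We estimate the loss of any given set to within $\epsilon$ using $\tilde O(\epsilon^{-2})$ samples and $\tilde O(d^{1/3}\epsilon^{-2})$ simulations. The hidden logarithms do not involve $d$. The bound extends to arbitrary priors under a margin condition and a divergence condition. Over that class we prove a matching lower bound for black-box algorithms, for small $\epsilon$ and sufficiently large $d$.

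If the prior is log-concave and the posterior is uniformly well conditioned, then $\tilde O(\epsilon^{-2})$ simulations suffice however large $d$ is. For posteriors of the same kind, finding the level of the HPD contour through one prescribed point can take order $d^{1/3}$ simulations.

## 1 Introduction

A joint credible set can have the right coverage and still be far from the HPD set. If the posterior $F$ is standard normal in high dimension, a half-space of mass $\alpha$ differs from the level-$\alpha$ HPD set $Q^\alpha$ on a set of mass about $2\alpha(1-\alpha)$. At $\alpha=0.9$ this is close to the worst possible value. A candidate set $Q$ should therefore come with an estimate of its loss,
$$L_F(Q,Q^\alpha)=F(Q\,\triangle\,Q^\alpha).$$

This is easy when the posterior density is known up to a constant. Following Box and Tiao (1965), one sorts test samples by density and labels the top fraction $\alpha$ as members of $Q^\alpha$. Lee and Nicholls (2020) use such labels to estimate the loss of tree-based credible sets and to select a bandwidth. For doubly intractable posteriors, whose likelihood contains an unknown normalising function of the parameter, they have no loss estimate. They use the coverage error instead, which only bounds the loss from below.

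Earlier work does not fill this gap. Auxiliary variable methods (Møller et al., 2006; Murray et al., 2006) use simulations from the model to sample the posterior, but do not evaluate its density. Calibration methods (Lee et al., 2019) measure coverage. Held (2004) ranks samples from an intractable marginal posterior using Rao-Blackwellised density estimates. Recent theory constructs high-density sets from samples alone (Gao et al., 2025; Ohn, 2026). One could estimate the missing ratios by path sampling (Gelman and Meng, 1998) or by partition function algorithms (Huber, 2015; Kolmogorov, 2018). However, even for a normal posterior, path sampling between two posterior samples with $M$ simulations has variance of order $d/M$. A usable ratio then costs order $d$ simulations.

We show that ranking is much cheaper than this, and we identify its cost. Let $\sigma$ measure the spread of the log posterior density, and let $D$ measure the divergence between the models at two posterior samples. These are defined in Section 2. Up to logarithms, the number of simulations needed to estimate the loss to within $\epsilon$ is at most
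$$\epsilon^{-2}\left\{1+(D/\sigma)^{2/3}+D/\sigma^2\right\}.$$
This is Theorem 1(a), which holds for every exponential family and needs no bound on the Fisher information. Theorem 2 shows that neither of the last two terms can be improved by a black-box algorithm when $D$ is of order $d$, $1\le\sigma\le\sqrt d$ and $\epsilon$ is not exponentially small. In the usual case $\sigma\asymp\sqrt d$, the cost per test sample is of order $d^{1/3}$.

The exponent $1/3$ comes from quadrature error along the path. Under a Poincaré inequality and a bound on the Fisher information, this error can be made nearly the same for all samples, so that it cancels from the ranking. For well-conditioned posteriors with log-concave priors the cost then has no dependence on dimension (Theorem 1(b) and Corollary 1). The same holds for marginals of well-conditioned posteriors (Corollary 2). The cancellation works for typical samples and can fail at a prescribed point, where order $d^{1/3}$ simulations may still be needed (Theorem 3).

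Several ingredients are borrowed. Simulated gradients of the log normalising function are widely used (for example, Stoehr et al., 2019). Our quadrature rule is a noisy counterpart of the adaptive rule of Novak (1992) for monotone functions. Spending most effort near a threshold is the basis of adaptive nested simulation (Broadie et al., 2011; Giles and Haji-Ali, 2019), and our random thinning resembles that in quantile sketches (Karnin et al., 2016). The lower bounds use random bumps in the manner of Bakhvalov (1959), placed here inside an exponential family.

Section 2 gives the setting. Section 3 constructs noisy density scores and Section 4 turns them into loss estimates. Lower bounds are proved in Section 5, and we conclude in Section 6.

## 2 Doubly intractable posteriors

The observation model is an exponential family. At parameter $x$ its sufficient statistic $S\in\mathbb R^d$ has distribution
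$$P_x(ds)=\exp\{x\cdot s-A(x)\}\,\nu(ds),$$
where $A$ is finite on an open convex set $\Omega$. The mean and covariance of $S$ are $\nabla A(x)$ and $\nabla^2A(x)$. Given a prior density $\pi$ on $\Omega$ and an observed statistic $s_{obs}$, the posterior $F$ has density $f=e^{-V}$, where
$$V=U+A+\text{constant},\qquad U(x)=-\log\pi(x)-x\cdot s_{obs}.$$

An algorithm may evaluate $U$ and test membership of candidate sets. It learns about $\nu$ only through *samples*, which are independent draws from $F$, and *simulations*, which are draws from $P_x$ at adaptively chosen points $x\in\Omega$. Throughout, $X$ and $X'$ are independent samples. Positive constants $c,C$ are absolute unless stated otherwise and may change from line to line.

Fix $0<\alpha<1$, let $t_\alpha$ be an $\alpha$-quantile of $V(X)$, and put $Q^\alpha=\{V\le t_\alpha\}$. We use a margin condition of the kind introduced by Polonik (1995). It implies $F(Q^\alpha)=\alpha$.

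**Condition 1.** For all $u>0$, $F(|V-t_\alpha|\le u)\le u/\sigma$.

The Jeffreys divergence between $P_x$ and $P_{x'}$, and their Rényi divergence of order one half, are
$$J(x,x')=(x-x')\cdot\{\nabla A(x)-\nabla A(x')\},\qquad B(x,x')=A(x)+A(x')-2A\!\left(\tfrac{x+x'}2\right).$$

**Condition 2.** For some $D\ge1$, $\;E\,J(X,X')\le D$ and $E\exp\{B(X,X')/D\}\le2$.

Log-concavity gives both conditions unless the log density is nearly constant. The arguments are of a standard type; compare Fradelizi et al. (2016), who show that $\operatorname{Var}V(X)\le d$ for convex $V$. A normal posterior has $\operatorname{Var}V(X)=d/2$.

**Lemma 1.** *(a) If the prior is log-concave, then $V$ is convex and Condition 2 holds with $D=4d$.*

*(b) If $V$ is convex and $v=\{1+\operatorname{Var}V(X)\}^{1/2}\ge3/\alpha$, then Condition 1 holds with $\sigma=v/6$.*

Proof: (a) Both $U$ and $A$ are convex. Fix $x'$ with $V(x')<\infty$, and for $0<u<1$ let $Y_u=V(X)-V((1-u)X+ux')$. A change of variables gives
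$$Ee^{Y_u}\le(1-u)^{-d}.\tag{1}$$
By convexity $Y_u/u\ge V(X)-V(x')$, and almost surely $Y_u/u$ increases to $(X-x')\cdot\nabla V(X)$ as $u\downarrow0$. Jensen's inequality in (1) and monotone convergence give $E(X-x')\cdot\nabla V(X)\le d$. Since $\nabla U$ is monotone,
$$EJ(X,X')\le E(X-X')\cdot\{\nabla V(X)-\nabla V(X')\}\le2d.$$
Letting $V(x')\to\inf V$ in (1) gives $Ee^{u(V(X)-\inf V)}\le(1-u)^{-d}$. Convexity of $U$ gives $B(X,X')\le V(X)+V(X')-2\inf V$. Hence $Ee^{B/(4d)}\le(1-1/(4d))^{-2d}\le16/9$.

(b) Let $T$ be an independent unit exponential variable. Then $V(X)+T$ has variance $v^2$ and density $\rho(t)=e^{-t}\operatorname{vol}\{V\le t\}$. This density is log-concave by the Brunn-Minkowski inequality. A log-concave density on the line is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5), so $\rho\le1/v$. Its distribution function $R$ is also log-concave, so $\rho'R\le\rho^2$ almost everywhere.

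Since $P(V(X)\le t<V(X)+T)=\rho(t)$, we have
$$F(V\le t)=R(t)+\rho(t).$$
Define $t_1$ by $R(t_1)=1/v$. Then $F(V\le t_1)\le2/v$, and above $t_1$ the density of $V(X)$ is $\rho+\rho'\le2/v$. Also $R(t_\alpha)\ge\alpha-1/v\ge2/v$, so $t_\alpha\ge t_1+1$. It follows that $F(|V-t_\alpha|\le u)$ is at most $4u/v$ for $u<1$, and at most $(4u+2)/v\le6u/v$ for $u\ge1$. [End of proof]

## 3 Density scores from simulation

To rank samples we need $V$ only up to a common offset. A *scoring rule* assigns a random score $W(x)$ to each point $x$. It uses a random seed $\omega$ shared by all points, and further randomness that is independent between points. The rule is *$(\eta,\delta)$-accurate* if there is a function $W_0$ such that
$$P\big(|W(X)-V(X)-W_0(\omega)|>\eta\big)\le\delta$$
when $X\sim F$ is independent of $\omega$. The offset $W_0$ may be large and is never estimated. In this section $\eta>0$, $0<\delta\le1/4$ and $\lambda=\log(8/\delta)$.

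### 3.1 Scores for a general exponential family

We first estimate one difference $A(x')-A(x)$. The mean of $S$ may change abruptly along the segment, as it does at a phase transition. A pilot run locates such changes.

**Lemma 2.** *Suppose $J(x,x')\le J_0$ for a given $J_0\ge1$. For every integer $M\ge1$ there is an unbiased estimator of $A(x')-A(x)$ that uses at most $13M$ simulations on average and has variance at most*
$$3J_0/M+2J_0^2/M^3.$$

Proof: let $a(t)=A(x+t(x'-x))$. A simulation at $x+t(x'-x)$ yields $T(t)=(x'-x)\cdot S$, with mean $a'(t)$ and variance $a''(t)$. The function $a'$ is nondecreasing and $a'(1)-a'(0)\le J_0$.

Put $K=\min(M,\lceil\sqrt{J_0}\rceil)$, so that $K^2\le4J_0$. Let $t_j=j/K$ and $\Delta_j=a'(t_{j+1})-a'(t_j)$. Simulate independent pilot values $T_j=T(t_j)$ for $j=0,\dots,K$. Set
$$\hat\Delta_j=(T_{j+2}-T_{j-1})_++J_0/K\quad(1\le j\le K-2),\qquad\hat\Delta_0=\hat\Delta_{K-1}=J_0.$$
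Divide $[t_j,t_{j+1}]$ into $n_j=\lceil M\hat\Delta_j/J_0\rceil$ equal cells. In each cell $I$ choose an independent uniform point $t_I$ and make a fresh simulation. The estimator is $\sum_I|I|\,T(t_I)$. It is unbiased given the pilot values.

For $1\le j\le K-2$ let $Z_j=\Delta_j-(T_{j+2}-T_{j-1})$. The exponential form of the model gives
$$\log Ee^{Z_j/K}=\left\{a(t_{j+1})+\frac{a'(t_{j+1})}K-a(t_{j+2})\right\}+\left\{a(t_j)-\frac{a'(t_j)}K-a(t_{j-1})\right\}.$$
Both brackets are nonpositive by convexity, so $E(Z_j)_+\le K$. Therefore
$$E(\Delta_j/\hat\Delta_j)\le1+K\,E(Z_j)_+/J_0\le5.\tag{2}$$
The final bound also holds for the end intervals.

The negative part of $T_{j+2}-T_{j-1}$ is at most $(Z_j)_+$. Hence
$$E\sum_j(T_{j+2}-T_{j-1})_+\le3J_0+K^2\le7J_0,$$
and $E\sum_jn_j\le K+10M$. Adding the $K+1$ pilot simulations gives the stated cost.

Let $\Delta_I$ be the increment of $a'$ over a cell $I$. Given the pilot values, the variance is at most
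$$\sum_I|I|\Delta_I+\frac14\sum_I|I|^2\Delta_I^2.$$
The first sum comes from the simulations and the second from the random nodes. Since $n_j\ge M/K$, every cell has length at most $1/M$, and the first sum is at most $J_0/M$. For the second,
$$\sum_I|I|^2\Delta_I^2\le\sum_j\left(\frac{\Delta_j}{Kn_j}\right)^2\le\sum_j\frac{\Delta_j}M\cdot\frac{J_0}{KM}\cdot\frac{\Delta_j}{\hat\Delta_j}.$$
By (2) its expectation is at most $5J_0^2/(KM^2)$. This equals $5J_0^2/M^3$ if $K=M$. Otherwise $KM\ge J_0$, and it is at most $5J_0/M$. [End of proof]

We will twice use the following consequence of Hoeffding's inequality. If an estimate lies in an interval with probability at least $3/4$, then the median of $\lceil8\lambda\rceil$ independent copies lies there with probability at least $1-e^{-\lambda}=1-\delta/8$.

**Lemma 3.** *Under Condition 2 there is an $(\eta,\delta)$-accurate scoring rule whose seed is one sample. The number of simulations per point is at most*
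$$C\lambda^4\{1+(D/\eta)^{2/3}+D/\eta^2\}.$$

Proof: let the seed be $X^*\sim F$. By Markov's inequality, with probability at least $1-\delta/2$,
$$J(X,X^*)\le4D/\delta\quad\text{and}\quad B(X,X^*)\le D\lambda.$$
Condition on such a pair, and let $a(t)=A(X^*+t(X-X^*))$. Integration by parts gives
$$B(X,X^*)=\int_0^1\min(t,1-t)\,a''(t)\,dt.$$

Let $k=\lceil\log_2(4/\delta)\rceil$ and cut $[0,1]$ at the points $2^{-j}$ and $1-2^{-j}$, $j=1,\dots,k$. There are $2k$ pieces. The Jeffreys divergence across a piece $I$ is $|I|\int_Ia''$. On the two end pieces this is at most $2^{-k}J(X,X^*)\le D$. On every other piece $|I|\le\min(t,1-t)$, so it is at most $B(X,X^*)\le D\lambda$.

Apply Lemma 2 independently to each piece with $J_0=D\lambda$, and add the results. We can choose
$$M\le C\lambda^2\{1+(D/\eta)^{2/3}+D/\eta^2\}$$
so that the sum has variance at most $\eta^2/8$. Its expected cost is at most $26kM$. Abandon the run, returning zero, if it would use more than $208kM$ simulations. By the inequalities of Chebyshev and Markov, a run is within $\eta$ of $A(X)-A(X^*)$ with probability at least $3/4$. Let $W(X)$ be $U(X)$ plus the median of $\lceil8\lambda\rceil$ runs. [End of proof]

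### 3.2 Scores with shared quadrature nodes

The term $(D/\eta)^{2/3}$ pays for making the quadrature error small. We now allow this error to be large, and control only its variation between samples.

**Condition 3.** On $\Omega$, the function $A$ is twice continuously differentiable with $\|\nabla^2A\|_{op}\le1$, and a simulation at $x$ has mean $\nabla A(x)$ and covariance at most $I$. For some $\kappa\ge1$, every locally Lipschitz $g$ satisfies $\operatorname{Var}g(X)\le\kappa E|\nabla g(X)|^2$.

For an exponential family, the first sentence says that the Fisher information is at most $I$. The rule below is unchanged by linear reparameterisation. It is therefore enough that Condition 3 hold in some linear coordinates, which need not be known.

**Lemma 4.** *Under Condition 3 there is an $(\eta,\delta)$-accurate scoring rule whose seed uses one sample. The number of simulations per point is at most $C\lambda^6(1+\kappa^2d/\eta^2)$.*

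Proof: we first recall the moment form of the Poincaré inequality. For $p\ge2$,
$$\|g(X)-\operatorname{med}g(X)\|_p\le p\sqrt{2\kappa}\,\big\||\nabla g(X)|\big\|_p.\tag{3}$$
To see this, take $g$ bounded with median zero. Then $g_+^{p/2}$ vanishes with probability at least $1/2$, so
$$Eg_+^p\le2\operatorname{Var}(g_+^{p/2})\le\tfrac12\kappa p^2E\big(g_+^{p-2}|\nabla g|^2\big).$$
Apply Hölder's inequality and treat $g_-$ in the same way. Truncation removes the boundedness assumption. The Poincaré inequality also gives $E|X-EX|^2\le\kappa d$. Applying (3) to $|x-EX|$, we obtain
$$\big\||X-X'|\big\|_p\le Cp\sqrt{\kappa d}.\tag{4}$$

The seed $\omega$ consists of $X^*\sim F$ and independent nodes $t_j$, uniform on $((j-1)/M,j/M)$ for $j=1,\dots,M$. *The same nodes are used for every point.* Write $z=x-X^*$, and define the quadrature sum and its error by
$$q(x)=\frac1M\sum_{j=1}^Mz\cdot\nabla A(X^*+t_jz),\qquad r(x)=q(x)-A(x)+A(X^*).$$
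Let
$$g_x(t)=\nabla A(X^*+tz)-\nabla A(X^*)+t\,\nabla^2A(X^*+tz)\,z.$$
This is the derivative in $t$ of $t\{\nabla A(X^*+tz)-\nabla A(X^*)\}$. Differentiating $r$ therefore gives
$$\nabla r(x)=\frac1M\sum_{j=1}^Mg_x(t_j)-\int_0^1g_x(t)\,dt,\qquad|g_x(t)|\le2|z|.$$

For fixed $x$ and $X^*$, this gradient is a sum of independent centred vectors. Its mean squared length is at most $4|z|^2/M$, and changing one node moves it by at most $4|z|/M$. The bounded differences inequality shows that its $L^p$ norm over the nodes is at most $C|z|\sqrt{p/M}$.

Let $r_0(\omega)$ be a median of $r(X)$ given $\omega$. Apply (3) given $\omega$, average the $p$th powers over $\omega$, and use (4). This gives
$$\|r(X)-r_0(\omega)\|_p\le Cp^{5/2}\kappa\sqrt{d/M}.$$
Take $p=\lambda$ and apply Markov's inequality here and in (4). With probability at least $1-\delta/4$,
$$|r(X)-r_0(\omega)|\le C\lambda^{5/2}\kappa\sqrt{d/M}\quad\text{and}\quad|X-X^*|\le C\lambda\sqrt{\kappa d}.$$

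Replacing each gradient in $q(x)$ by a simulation gives an estimate that, given $\omega$, has mean $q(x)$ and variance at most $|z|^2/M$. Repeat this $\lceil8\lambda\rceil$ times with the same nodes, and let $W(x)$ be $U(x)$ plus the median. The median is within $2|z|/\sqrt M$ of $q(x)$ with probability at least $1-\delta/8$. Since $U+q-V-r$ does not depend on $x$, the choice $M=\lceil C\lambda^5\kappa^2d/\eta^2\rceil$ gives the result. [End of proof]

## 4 Loss estimation and set selection

### 4.1 The estimator

Let $\mathcal Q$ be a finite family of candidate sets, such as trees built from separate training samples at different bandwidths. Let $0<\epsilon\le1/4$ and
$$m=\epsilon^{-2}\log(2|\mathcal Q|).$$
For a tractable posterior one would use order $m$ test samples and density evaluations. The notation $\tilde O$ hides an absolute constant times a fixed power of $\log m$.

Scoring every test sample to the final accuracy would be wasteful. Algorithm 1 labels samples far from the threshold using rough scores, and randomly discards half of the others before scoring them more accurately. It uses only ranks, so the offsets of the scoring rules have no effect. Put
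$$H=\lceil\log_2(6/\epsilon)\rceil,\qquad n=\left\lceil12(H+1)4^H\log\frac{4(2H+2+|\mathcal Q|)}\epsilon\right\rceil,\qquad\delta=\frac\epsilon{2n(H+1)},$$
and $h_\ell=2^{-\ell}$.

> **Algorithm 1: Loss estimation by ranking and thinning**
>
> Input: $\alpha$, $\epsilon$, $\mathcal Q$, $\sigma$, and either $D$ or $\kappa$.
>
> 1. Draw samples $X_1,\dots,X_n$. Give each weight $1/n$ and call it *open*.
> 2. For $\ell=0,\dots,H$:
>    - Score the open samples by a $(\sigma h_\ell/2,\delta)$-accurate rule with a fresh seed. Sort them by increasing score.
>    - Give the $j$th open sample the *position* $w_{in}+j2^\ell/n$, where $w_{in}$ is the total weight labelled inside in earlier rounds.
>    - Label samples with position at most $\alpha-2h_\ell$ *inside*, and those with position above $\alpha+2h_\ell$ *outside*. They keep their weights and are no longer open.
>    - If $\ell<H$, toss an independent fair coin for each open sample. Delete the sample on tails and double its weight on heads.
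> 3. Label the remaining open samples outside.
>
> Output: for each $Q\in\mathcal Q$, the total weight $\hat L(Q)$ of samples whose label disagrees with their membership of $Q$.

**Theorem 1.** *Suppose Condition 1 holds, together with Condition 2 or Condition 3. Algorithm 1 uses $\tilde O(m)$ samples, and with probability at least $1-\epsilon$,*
$$\max_{Q\in\mathcal Q}|\hat L(Q)-L_F(Q,Q^\alpha)|\le\epsilon.$$

*(a) Under Condition 2, with the rule of Lemma 3, the number of simulations is*
$$\tilde O\big(m\{1+(D/\sigma)^{2/3}+D/\sigma^2\}\big).$$

*(b) Under Condition 3, with the rule of Lemma 4, the number of simulations is*
$$\tilde O\big(m\{1+\kappa^2d/\sigma^2\}\big).$$

Proof: in round $\ell$ each open sample has weight $2^\ell/n$. Those left unlabelled have positions in an interval of length $4h_\ell$. Since $n\ge4^H$, their number is at most
$$4n4^{-\ell}+1\le5n4^{-\ell}.\tag{5}$$
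Hence at most $20n4^{-\ell}$ samples are scored in round $\ell$. Multiply by the cost in Lemma 3 or Lemma 4 at $\eta=\sigma2^{-\ell-1}$ and sum over $\ell$. This gives (a) and (b), because $n=\tilde O(m)$ and both $H$ and $\log(8/\delta)$ are $O(\log m)$.

Let $F_\ell$ be the weighted empirical measure of all undeleted samples, open or labelled, at the start of round $\ell$. Fix a set $\Lambda$. Reveal the samples one at a time, and then the scores and coins in the order they are used. This expresses $F_\ell(\Lambda)-F(\Lambda)$ as a sum of martingale differences. The first $n$ are bounded by $1/n$. By (5), round $j$ adds at most $5n4^{-j}$ more, each bounded by $2^j/n$. The squared bounds sum to at most $6(H+1)/n$. Azuma's inequality gives
$$P\big(|F_\ell(\Lambda)-F(\Lambda)|>h_H\big)\le2\exp\left\{-\frac{n4^{-H}}{12(H+1)}\right\}.\tag{6}$$

Apply (6) in each round $\ell$ to the sets
$$\Lambda_\ell^-=\{V<t_\alpha-\sigma h_\ell\},\qquad\Lambda_\ell^+=\{V\le t_\alpha+\sigma h_\ell\},$$
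and in round $H$ to each set $Q\,\triangle\,Q^\alpha$. With probability at least $1-\epsilon/2$, all these deviations are at most $h_H$. Condition 1 then gives
$$F_\ell(\Lambda_\ell^-)\ge\alpha-2h_\ell,\qquad F_\ell(\Lambda_\ell^+)\le\alpha+2h_\ell.\tag{7}$$

For the analysis, suppose that all $n$ samples are scored in every round, with the unused scores ignored. With probability at least $1-\epsilon/2$, every score in every round $\ell$ is within $\sigma h_\ell/2$ of $V$ plus that round's offset. Assume that both good events occur.

We show by induction that every label assigned in Step 2 is correct. Let $X_i$ be open in round $\ell$.

Suppose $V(X_i)>t_\alpha$. Every open sample in $\Lambda_\ell^-$ has a smaller score than $X_i$, and every labelled sample in $\Lambda_\ell^-$ is labelled inside. The position of $X_i$ therefore exceeds $F_\ell(\Lambda_\ell^-)$. By (7) it is not labelled inside.

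Suppose $V(X_i)\le t_\alpha$. Every open sample ranked no later than $X_i$ lies in $\Lambda_\ell^+$, as does every sample already labelled inside. The position of $X_i$ is therefore at most $F_\ell(\Lambda_\ell^+)$. By (7) it is not labelled outside. This completes the induction.

By (5), the samples labelled in Step 3 have total weight at most $5h_H$. Thus $\hat L(Q)$ is within $5h_H$ of $F_H(Q\,\triangle\,Q^\alpha)$, and within $6h_H\le\epsilon$ of the loss. [End of proof]

On the event in Theorem 1, a minimiser $\hat Q$ of $\hat L$ satisfies
$$L_F(\hat Q,Q^\alpha)\le\min_{Q\in\mathcal Q}L_F(Q,Q^\alpha)+2\epsilon.$$
Bandwidth selection by loss is therefore available for doubly intractable posteriors, with no assumption that the candidate sets converge.

### 4.2 Log-concave priors and marginal posteriors

Call a density on Euclidean space *$\kappa$-conditioned* if its negative logarithm is twice continuously differentiable, with Hessian between $\kappa^{-1}I$ and $I$ everywhere.

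**Corollary 1.** *Take any exponential family and any log-concave prior.*

*(a) If $1+\operatorname{Var}V(X)\ge v^2$ for a given $v\ge3/\alpha$, the guarantee of Theorem 1 holds with $\tilde O(m\{1+(d/v)^{2/3}+d/v^2\})$ simulations. This is $\tilde O(md^{1/3})$ when $v^2$ is of order $d$.*

*(b) If the posterior is $\kappa$-conditioned in some linear coordinates and $d\ge18\kappa/\alpha^2$, the guarantee holds with $\tilde O(\kappa^3m)$ simulations.*

Proof: part (a) follows from Lemma 1 and Theorem 1(a). For (b), convexity of $U$ gives $0\preceq\nabla^2A\preceq\nabla^2V\preceq I$. The Brascamp-Lieb inequality gives the Poincaré inequality with constant $\kappa$, so Condition 3 holds.

Put the origin at the mode and let $Z=X\cdot\nabla V(X)$. Integration by parts gives $E\{(Z-d)g(X)\}=E\{X\cdot\nabla g(X)\}$ for the three functions $g=1$, $V$ and $x\cdot\nabla V$. The first gives $EZ=d$, and hence $E|X|^2\le\kappa d$. The other two give
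$$\operatorname{Cov}(Z,V(X))=d,\qquad\operatorname{Var}Z=d+E\,X^T\nabla^2V(X)X\le2\kappa d.$$
By Cauchy-Schwarz, $\operatorname{Var}V(X)\ge d/(2\kappa)\ge9/\alpha^2$. Lemma 1(b) gives Condition 1 with $\sigma^2=d/(72\kappa)$. Now apply Theorem 1(b). [End of proof]

Theorem 1(b) does not use the exponential form of the model. It therefore also applies when the density is intractable because nuisance parameters have been integrated out, as in Held (2004).

**Corollary 2.** *Let $e^{-\Psi(x,y)}$ be a $\kappa$-conditioned joint density, and let $F$ be the marginal distribution of $x\in\mathbb R^d$, where $d\ge18\kappa/\alpha^2$. The guarantee of Theorem 1 holds with $\tilde O(\kappa^3m)$ draws from conditional distributions of $y$ given $x$, and as many evaluations of $\nabla_x\Psi$. The dimension of $y$ is arbitrary.*

Proof: take $U=0$ and $A=V$. A simulation at $x$ returns $S=\nabla_x\Psi(x,Y)$, with $Y$ drawn given $x$. Differentiation under the integral gives $ES=\nabla V(x)$ and
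$$\nabla^2V(x)=E\nabla_x^2\Psi(x,Y)-\operatorname{Cov}S.$$
Prékopa's theorem gives $\nabla^2V\succeq\kappa^{-1}I$. Hence $F$ is $\kappa$-conditioned and $\operatorname{Cov}S\preceq I$. The proof of Corollary 1(b) now applies. [End of proof]

## 5 Lower bounds

### 5.1 A family of observation models

We surround a point by concentric shells, each of which raises or lowers the log posterior density inside it. One simulation will reveal only a few shells.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. For an integer $M\ge1$ let $w=\sqrt d/(5M)$. For $\xi\in\{-1,1\}^M$ and $0<a\le\gamma w^2$ define
$$\phi_\xi(r)=a\sum_{j=1}^M\xi_j\,\chi\!\left(\frac{r-1.1\sqrt d}w-j+1\right),\qquad\phi_*(r)=3\gamma d\,\chi\!\left(\frac{r-1.1\sqrt d}{\sqrt d/5}\right).$$
Both vanish for $r\ge1.3\sqrt d$. For $r\le1.1\sqrt d$ they equal $z(\xi)=a\sum_j\xi_j$ and $3\gamma d$ respectively. Also $|\phi_\xi|\le aM\le\gamma d$.

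Here $\gamma$ is a sufficiently small absolute constant. In particular we take it so small that $|\phi_\xi'|\le w/32$, and that the Hessians of $\phi_\xi(|s|)$ and $\phi_*(|s|)$ have operator norm at most $1/4$.

Our models have $\Omega=\mathbb R^d$, $s_{obs}=0$ and $\nu(ds)=e^{-\psi(s)}N(ds;0,I)$ for a bounded function $\psi$. With $G\sim N(0,I)$,
$$A(x)=\tfrac12|x|^2+\log Ee^{-\psi(x+G)},\qquad P_x(ds)\propto\exp\{-\tfrac12|s-x|^2-\psi(s)\}\,ds.\tag{8}$$

We use two standard facts (Bakry et al., 2014, Chapters 4 and 5). Suppose the negative log density of a distribution has Hessian at least $I/2$. Then a 1-Lipschitz function has variance at most $2$, and it differs from its mean by more than $u$ with probability at most $2e^{-u^2/4}$.

**Lemma 5.** *Fix $y\in\mathbb R^d$, and let $\psi(s)$ be either $\phi_\xi(|s-y|)$ or $(\phi_*+\phi_\xi)(|s-y|)$. For every $x$, the distribution $P_x$ is within $Ce^{-w^2/16}$ in total variation of one that depends on at most three coordinates of $\xi$. Their indices do not depend on $\xi$.*

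Proof: we may assume $w\ge3$. Let $P^0$ be the distribution obtained by omitting $\phi_\xi$ from $\psi$. Write $r=|s-y|$, let $r_0$ be its mean under $P^0$, and put $u=|r-r_0|$. Then $P_x$ is proportional to $\exp\{\phi_\xi(r_0)-\phi_\xi(r)\}P^0$.

In this weight, replace $r$ by the nearest point of $[r_0-w,r_0+w]$. The new weight involves at most three signs, with indices determined by $r_0$. On $\{u\le w\}$ the two weights agree and are at least $e^{-w^2/32}$. This event has $P^0$-probability at least $1/2$. Elsewhere both weights are at most $e^{u^2/32}$. The tail bound and Cauchy-Schwarz give
$$E^0\big(e^{u^2/32}\mathbb 1_{u>w}\big)\le Ce^{-w^2/8}.$$
Normalising gives the result. [End of proof]

### 5.2 The cost of loss estimation

Samples reveal the masses of a few modes, and masses carry information about densities. To hide this information we use exponentially many modes, and make each kind of mode rarer in proportion to its height.

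**Theorem 2.** *There are constants $c,C>0$, depending only on $\alpha$, for which the following holds. Let $d\ge C$, $1\le\sigma\le\sqrt d$ and $e^{-cd}\le\epsilon\le c$. There are a prior and a set $Q$ with the property below.*

*Suppose an algorithm uses at most $e^{cd}$ samples and $N$ simulations. Suppose it estimates $L_F(Q,Q^\alpha)$ to within $\epsilon$, with probability at least $3/4$, for every exponential family satisfying Conditions 1 and 2 with this $\sigma$ and $D=Cd$. Then*
$$N\ge c\,\epsilon^{-2}d/\sigma^2.\tag{9}$$
*If $\sigma^4\ge Cd\log^3(d/\epsilon)$, then also*
$$N\ge c\,\epsilon^{-2}(d/\sigma)^{2/3}.\tag{10}$$

When the condition for (10) fails, its right side is at most $O(\log(d/\epsilon))$ times that of (9). Theorem 1(a) is therefore optimal up to logarithms throughout the stated range. For $\sigma=\sqrt d$, one candidate set and fixed small $\epsilon$, the optimal order is exactly $d^{1/3}$.

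Proof: call a quantity *negligible* if it is at most $e^{-c'd}$ for some absolute $c'>0$ and all large $d$. Let $n$ be the number of samples. We may give them all to the algorithm at the start, and we may assume $N\le d/\epsilon^2$. We choose $c$ last, so that the negligible quantities below remain negligible after multiplication by $n^2$, $N$ or $1/\epsilon$.

*Step 1: construction.* Put $b=8\sigma/\min(\alpha,1-\alpha)$. For small $c$ we have $8\epsilon b\le\sigma$. To prove (9), take
$$M=1,\qquad a=4\epsilon b,\qquad\beta=1.$$
To prove (10), take
$$M=\left\lfloor\left(\frac{\gamma d}{25\sigma}\right)^{2/3}\right\rfloor,\qquad a=\frac\sigma{\sqrt M},\qquad\beta=\frac{4\epsilon b}{\sigma\sqrt M}\le\frac12.\tag{11}$$
In both cases $a\le\gamma w^2$, $a\sqrt M\le\sigma$, $aM\beta=4\epsilon b$ and $M\le d^{2/3}$. Let $p_\pm$ be the distribution of $M$ independent signs with mean $\pm\beta$.

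A volume argument gives $2^d$ centres $y_i$ with $|y_i|\le20\sqrt d$ and mutual distances at least $10\sqrt d$. Give half of them the mark $g_i=1$ and half the mark $g_i=-1$. Define annuli
$$\Lambda_i=\{x:e^{-b/d}\le|x-y_i|\le1\}.$$
The prior density is proportional to $e^{|x|^2/2}|x-y_i|^{-d}$ on $\Lambda_i$, with a common constant, and is zero elsewhere. Let $Q$ be the union of the annuli with mark $1$.

For a hypothesis $\theta\in\{-1,1\}$ we choose the model at random. Independently for each $i$, make centre $i$ *active with pattern $\xi$* with probability
$$p_{\theta g_i}(\xi)\exp\{-2\gamma d-z(\xi)\}.\tag{12}$$
These probabilities sum to at most $e^{-\gamma d}$. With the remaining probability the centre is inactive. Let $\psi(s)$ be the sum of $(\phi_*+\phi_\xi)(|s-y_i|)$ over the active centres, each with its own pattern. The summands have disjoint supports, so $|\psi|\le4\gamma d$. Write $\psi_i=\psi(y_i)$. This is $3\gamma d+z(\xi)$ at an active centre and zero at an inactive one.

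*Step 2: every such model satisfies the conditions.* For $x\in\Lambda_i$, we have $|x+G-y_i|\le1.1\sqrt d$ except with negligible probability, at a rate that does not depend on $\gamma$. For small $\gamma$, (8) therefore gives
$$A(x)=\tfrac12|x|^2-\psi_i+\rho(x),$$
with $\rho$ uniformly negligible. Its gradient is also negligible, by Cauchy-Schwarz in the formula
$$\nabla\rho(x)=e^{-\rho(x)}E\big[G\{e^{\psi_i-\psi(x+G)}-1\}\big].$$
Hence $B\le J\le Cd$ for all pairs in the support of the prior, and Condition 2 holds with $D=Cd$ after enlarging $C$.

On $\Lambda_i$ put $u=d\log|x-y_i|\in[-b,0]$. Then
$$V(x)=u-\psi_i+\rho(x)+\text{constant}.\tag{13}$$
Given $i$ and the direction of $X-y_i$, the variable $u$ has density at most $2/b$, and $dV/du\ge1/2$. Thus $V(X)$ has density at most $4/b$, which gives Condition 1.

Up to negligible total variation error, a sample is generated as follows. Choose $i$ with probability $e^{\psi_i}/Z$, where $Z=\sum_ie^{\psi_i}$. Then choose a uniform direction and an independent uniform $u\in[-b,0]$.

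*Step 3: the loss separates the hypotheses.* By (12), the variable
$$e^{\psi_i}\mathbb 1\{i\text{ is active with pattern }\xi\}$$
has mean $e^{\gamma d}p_{\theta g_i}(\xi)$ and is at most $e^{4\gamma d}$. Its average over the centres with a given mark has standard deviation at most $e^{4\gamma d}2^{-(d-1)/2}$. There are only $2^{M+1}$ pairs of mark and pattern, and inactive centres contribute at most $2^d$ to $Z$. Outside an event of negligible probability, the following statements therefore hold up to negligible errors:

- $Z/(2^de^{\gamma d})$ equals one;
- a sample lies at an active centre;
- its mark and pattern have distribution $p_{\theta g}(\xi)/2$.

For independent signs with mean $\tau$ and an independent uniform $u\in[-b,0]$, let
$$\Gamma_\tau(t)=P(u-z(\xi)\le t)=E\operatorname{clip}\{1+(t+z(\xi))/b\},$$
where clip denotes truncation to $[0,1]$. Choose $t$ with $\Gamma_\beta(t)+\Gamma_{-\beta}(t)=2\alpha$. Under either hypothesis the event $\{u-z(\xi)\le t\}$ has posterior probability $\alpha$, and by (13) it is a sublevel set of $V$, both up to negligible errors. Sublevel sets are nested, so it agrees with $Q^\alpha$ up to negligible mass. Hence, again with negligible error,
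$$L_F(Q,Q^\alpha)=F(Q)+\alpha-2F(Q\cap Q^\alpha)=\tfrac12+\alpha-\Gamma_{\theta\beta}(t).$$

For $|\tau|\le\beta$ we have $E|z(\xi)|\le a\sqrt M+aM\beta\le2\sigma$. It follows that $|1+t/b-\alpha|\le2\sigma/b$, so no truncation occurs when $|z(\xi)|\le6\sigma$. With probability at least $1/2$ we have $|z(\xi)|\le4\sigma$. On that event, the truncated values at $\xi_j=1$ and $\xi_j=-1$ differ by $2a/b$, for each $j$. The difference is always nonnegative. Differentiating the product distribution gives $\partial_\tau\Gamma_\tau(t)\ge Ma/(2b)$. Therefore
$$\Gamma_\beta(t)-\Gamma_{-\beta}(t)\ge4\epsilon.$$
The algorithm thus identifies $\theta$ with probability at least $3/4-o(1)$ under each hypothesis.

*Step 4: the samples do not reveal $\theta$.* Consider a second experiment. Choose $n$ centres uniformly without replacement and make them active, with independent patterns drawn from $p_{\theta g_i}$. Generate the other centres by (12). Draw one point from each chosen annulus, with uniform direction and uniform $u$.

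Compare this with the sampling description in Step 2. Take any outcome for the model and the chosen indices in which those indices are distinct and active. By (12), its probability in the second experiment is at least $\{Z/(2^de^{\gamma d})\}^n$ times its probability in the first. In the first experiment, Step 3 shows that outside a negligible event this factor is negligibly different from one and all chosen centres are active. The chance of a repeated index is at most $n^2e^{4\gamma d}/Z$, which is then negligible too. The experiments therefore differ negligibly in total variation.

In the second experiment, answer a simulation at $x$ using only the summand of $\psi$ belonging to the centre nearest $x$. The other summands vanish within distance $3\sqrt d$ of $x$. Since $P(|G|>3\sqrt d)\le e^{-2d}$ and $|\psi|\le4\gamma d$, this changes each answer negligibly.

Finally, make all unchosen centres inactive. Each was active independently with probability at most $e^{-\gamma d}$, and at most $N$ of them are consulted. This changes the distribution of the algorithm's observations by at most $Ne^{-\gamma d}$.

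In the resulting experiment the samples have the same distribution under both hypotheses. A simulation either has distribution $N(x,I)$, or has the form in Lemma 5 for one chosen centre.

*Step 5: each simulation reveals little.* Take first $M=1$. At a chosen centre, the two possible distributions belong to a one-parameter exponential family, at parameter values $\pm a$. The statistic is $\chi((|s-y_i|-1.1\sqrt d)/w)$, which is $C/\sqrt d$-Lipschitz. At every intermediate parameter value the negative log density has Hessian at least $I/2$, so the statistic has variance at most $C/d$. The Kullback-Leibler divergence per simulation is therefore at most $Ca^2/d$. By the chain rule, the total is at most $CN\epsilon^2\sigma^2/d$, where $C$ now depends on $\alpha$.

Next take (11). Here $w^2\ge(\sigma^4/d)^{1/3}$. Under the condition for (10), Lemma 5 lets us replace every simulation by one that reads at most three signs, with total error at most $1/100$. Each newly read sign has mean $\beta$ under one hypothesis and $-\beta$ under the other. The total divergence is at most $CN\beta^2\le CN\epsilon^2/M$.

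If (9) or (10) failed for a sufficiently small $c$, the corresponding divergence would be at most $1/8$. By Pinsker's inequality, the average probability of identifying $\theta$ would be at most $5/8+1/100+o(1)$. This contradicts Step 3. [End of proof]

### 5.3 The cost of locating one prescribed point

Box and Tiao (1965) and Held (2004) assess a prescribed point $x_0$ by the mass of the HPD set that just contains it,
$$\alpha(x_0)=F(V\le V(x_0)).$$
The next result concerns posteriors covered by Corollary 1(b), after rescaling. For these posteriors, the loss of any set can be estimated to fixed accuracy with a bounded number of simulations.

**Theorem 3.** *There is an absolute $c>0$ such that the following holds for all large $d$. Let the prior be $N(0,I)$, let $s_{obs}=0$, and fix $x_0$ with $|x_0|^2=d/2$. Suppose an algorithm uses at most $e^{cd}$ samples and $N$ simulations. Suppose it estimates $\alpha(x_0)$ to within $1/4$, with probability at least $3/4$, for every exponential family with $I\preceq\nabla^2V\preceq3I$. Then $N\ge cd^{1/3}$.*

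Proof: take $M$ and $a$ from (11) with $\sigma=\sqrt{d/2}$, so that $M$ and $w^2$ are both of order $d^{1/3}$. Let $\xi$ be uniform and put $\psi(s)=\phi_\xi(|s-x_0|)$. By (8), $P_x$ has covariance at most $2I$. Hence $I\preceq\nabla^2V\preceq3I$.

Up to a constant,
$$V(x)=|x|^2+\log Ee^{-\psi(x+G)},$$
and $|\psi|=O(d^{2/3})$. At $x_0$ the second term is $-z(\xi)$, up to a negligible error. It is negligible whenever $|x-x_0|^2\ge0.9d$, because then $|x+G-x_0|>1.3\sqrt d$ except with negligible probability. The remaining values of $x$ have negligible mass under $N(0,I/2)$, and this stays true after multiplication by $e^{O(d^{2/3})}$.

Thus $F$ differs negligibly from $N(0,I/2)$ for every $\xi$. We may replace the samples by normal variables independent of $\xi$. The central limit theorem for $|X|^2$ also gives, uniformly in $\xi$,
$$\alpha(x_0)=\Phi\Big(-M^{-1/2}\sum_j\xi_j\Big)+o(1),$$
where $\Phi$ is the standard normal distribution function.

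Suppose $3N\le\tau M$ for a small fixed $\tau>0$. By Lemma 5, with total error $o(1)$, the algorithm reads at most $\lfloor\tau M\rfloor$ signs. Reveal further signs until exactly this many are known, and split the normalised sum as $Z_1+Z_2$, over the revealed and unrevealed signs. Then $EZ_1^2\le\tau$. The variable $Z_2$ is independent of the output and converges in distribution to $N(0,1-\tau)$.

Let $d\to\infty$ and then $\tau\to0$. In this limit $\alpha(x_0)$ is uniform on $(0,1)$ and independent of the output, so the probability of an error at most $1/4$ is at most $1/2$. For some absolute $\tau>0$ and all large $d$, that probability is therefore below $3/4$. Hence $3N>\tau M$. [End of proof]

## 6 Conclusion

The symmetric-difference loss of a credible set can be estimated without evaluating the posterior density. Under the margin and divergence conditions, in the usual scaling, the optimal cost is of order $d^{1/3}$ simulations per test sample, up to logarithms of the accuracy. For a well-conditioned posterior with a log-concave prior, the cost does not grow with dimension. It then matches, up to logarithms, the number of density evaluations used in the tractable case.

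We have assumed exact simulation and independent posterior samples, and we have not counted the cost of producing the samples. The algorithm takes a lower bound for $\sigma$ and an upper bound for $D$ or $\kappa$ as inputs. Constants and logarithmic powers have not been optimised, and we have not tested the method numerically.

The prior in Theorem 2 is multimodal. We do not know whether the factor $d^{1/3}$ in Corollary 1(a) is necessary for loss estimation when the posterior is log-concave but badly conditioned.
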